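\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An Elementary Proof of Posterior Consistency for a Partially Linear Nonparametric Bayes Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous treatment effects can be estimated with a partially linear model whose two unknown functions have hierarchical Gaussian process priors.
Horii proved that the posterior of this model is consistent in the $L_1$ metric, using a sieve of smooth functions, its metric entropy, and tail bounds for derivatives of Gaussian processes.
We give a short, self-contained proof that needs none of these tools.
Its main point is that one bounded function of the residual separates the true distribution from all distant alternatives at once.
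The proof also removes the differentiability assumption on the kernel and the tail assumption on the hyperpriors.
\end{abstract}

\section{Introduction}
The effect of a treatment often varies from one individual to another, and the conditional average treatment effect (CATE) describes this variation as a function of covariates.
Horii \cite{horii} estimates the CATE by placing Gaussian process priors on both the CATE and the baseline outcome.
The main theorem of that paper states that the posterior concentrates, almost surely, on every $L_1$ neighborhood of the true density.

The difficulty in such a theorem is to rule out all distant alternatives simultaneously.
The existing proofs \cite{horii,hc} discard the rough functions, which have small prior probability, and cover the remaining ones by finitely many small balls that can be tested one at a time.

We show that the alternatives need not be divided at all.
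Consider the residual of the outcome from the \emph{true} regression function.
Under the true distribution it is pure noise.
Under any alternative it is noise plus a shift, and a shift of either sign makes it less concentrated near zero.
A single statistic that measures this concentration therefore detects every alternative, however rough.

Section II recalls the model, and Section III states the theorem and the inequality behind it.
Section IV compares the argument with earlier ones and credits its ingredients, and Section V concludes.
The Appendix contains the entire proof.

\section{Partially Linear Model}
The data $D_n=(X_i,T_i,Y_i)_{i\le n}$ consist of i.i.d. copies of a covariate $X\in\mathcal{X}\subseteq\mathbb{R}^d$, a treatment $T\in\{0,1\}$ and an outcome
\begin{align}
Y=\theta(X)T+f(X)+\varepsilon,
\end{align}
where $\varepsilon\sim\mathcal{N}(0,s_\varepsilon^{-1})$ is independent of $(X,T)$.
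Under strong ignorability and overlap, $\theta$ is the CATE.
As in the theorem of \cite{horii}, the precision $s_\varepsilon$ is a known constant, and the law of $(X,T)$ does not depend on $(\theta,f)$.
We write $p_{\theta,f}$ for the joint density of $(X,T,Y)$ and $\E_{\theta,f}$ for the corresponding expectation.
For the true functions $\theta_0,f_0$, these are shortened to $p_0$ and $\E_0$.

Let $W_\theta,W_f$ be centered Gaussian processes on $\mathbb{R}^d$ with covariance kernel $k_0$.
The prior $\Pi$ is the law of
\begin{align}
\theta(x)=\tau_\theta^{-1/2}W_\theta(\lambda_\theta x),\quad
f(x)=\tau_f^{-1/2}W_f(\lambda_f x),
\end{align}
where the two processes and the four positive random hyperparameters are independent.
Given its hyperparameters, each function thus has covariance $\tau^{-1}k_0(\lambda x,\lambda x')$.
Throughout, the processes are jointly measurable and $k_0$ is bounded on bounded sets.\footnote{This regularity is implicit in \cite{horii}.
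The proof there treats the kernel as smooth on every rescaled domain $\lambda\mathcal{X}$, and it relies on \cite[Theorem 4]{gr}, which requires a continuous kernel and continuous sample paths.}

\section{Theoretical Analysis}
Let $\|\cdot\|$ denote the norm of $L_2(\mathbb{P}_X)$, where $\mathbb{P}_X$ is the law of $X$.
Our assumptions are these.
\begin{description}
\item[(P$'$)] The kernel $k_0$ is continuous in each argument, and the priors of $\lambda_\theta$ and $\lambda_f$ charge every open interval in $(0,\infty)$.
\item[(C)] $\mathcal{X}$ is bounded.
\item[(T$'$)] Both $\theta_0$ and $f_0$ lie in the $\|\cdot\|$-closure of the set of finite sums
\begin{align}
x\mapsto\sum_j b_jk_0(\lambda x,u_j),\label{sums}
\end{align}
where $\lambda>0$, $b_j\in\mathbb{R}$ and $u_j\in\mathbb{R}^d$.
\end{description}

\begin{thm}\label{main}
Under (P$'$), (C) and (T$'$), for every $\epsilon>0$,
\begin{align}
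e^{n\epsilon^4/256}\,\Pi\left(\|p_{\theta,f}-p_0\|_{L_1}>\epsilon\mid D_n\right)\to0
\end{align}
almost surely under the true distribution.
\end{thm}

This contains Theorem 1 of \cite{horii}, which asserts the same limit without the exponential factor, under four assumptions (P), (C), (T) and (G).
Assumption (P) requires $2\alpha+2$ continuous derivatives of the kernel, with $\alpha\ge1$, where (P$'$) requires continuity.
Assumption (G) restricts the tails of the hyperpriors and is not needed here.
Assumption (T) places $\theta_0,f_0$ in the reproducing kernel Hilbert space (RKHS) of $k_0$.
That term has two meanings in this literature, and (T) implies (T$'$) under both.
In \cite{gr} it means the closure in the supremum norm of sums of the form (\ref{sums}).
In the usual sense it is a Hilbert space $\mathcal{H}$ in which the sums with $\lambda=1$ are dense, and the reproducing property gives $\|g\|^2\le\|g\|_{\mathcal{H}}^2\sup_{x\in\mathcal{X}}k_0(x,x)$.

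The proof, given in the Appendix, uses the standardized residual $R$ and a bounded function $V$ of it:
\begin{align}
R&=\sqrt{s_\varepsilon}\,\{Y-\theta_0(X)T-f_0(X)\},\\
V&=1-\sqrt2\,e^{-R^2/2}.
\end{align}
Clearly $|V|\le1$.
We will show that, for all measurable $\theta$ and $f$,
\begin{align}
\E_0[V]=0,\qquad
\E_{\theta,f}[V]\ge\tfrac14\|p_{\theta,f}-p_0\|_{L_1}^2.\label{key}
\end{align}
Since $V$ does not depend on $(\theta,f)$, one exponential moment bound then handles the whole complement of an $L_1$ ball.

\section{Related Works}
The closest works are Horii \cite{horii} and its extension by Horii and Chikahara \cite{hc}, which keeps the same method of proof.
They apply the entropy theorem of Ghosal, Ghosh and Ramamoorthi \cite{ggr}, along the lines of Ghosal and Roy's treatment of binary regression \cite{gr}.
Besides that theorem, this route needs the entropy of balls of smooth functions, the differentiability of Gaussian sample paths, maximal inequalities for the derivative processes, and uniform convergence of the Karhunen--Lo\`eve expansion.
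None of these is used here.
Choi and Schervish \cite{cs} also use a sieve for regression with normal errors.
Walker \cite{walker} avoids sieves, but requires the square roots of the prior masses of a countable cover to be summable.
The difficulty of checking this for Gaussian process priors is noted in \cite[Example 7.3]{cr}.

The outline of our proof is that of Schwartz \cite{schwartz}.
Part B of the Appendix is her lower bound for the denominator of the posterior.
Part D is a form of the standard argument that excludes a half-space defined by one bounded statistic; see \cite[Sections 3 and 4]{cr}.
In general that argument gives only weak consistency.
The idea that the structure of a model can turn weak consistency into strong consistency appears in Walker, Lijoi and Pr\"unster \cite{wlp}.
It is developed for parametric models in \cite{bfw}, and for Gaussian mixtures with scale bounded below in \cite[Proposition 2]{bw}.
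Our contribution is the observation (\ref{key}) that, in the present model, a single half-space contains the complement of an $L_1$ ball and excludes the truth.
We do not know of an earlier consistency proof for this model that uses it.

The remaining ingredients are also known.
Up to an affine change, $V$ is the Welsch, or correntropy, loss of robust regression \cite{feng}.
The Cauchy--Schwarz step in Part C is Le Cam's comparison of the $L_1$ distance with the Hellinger affinity.
Part A proves, by standard Gaussian arguments, the case we need of the classical fact that the support of a centered Gaussian measure contains its RKHS \cite[Lemma 5.1]{vv}.
The reduction to a fixed $\lambda$ in that part follows \cite{gr,tg}.

\section{Conclusion}
Posterior consistency for the partially linear model follows from two Gaussian integrals, the strong law of large numbers, and positivity of the prior on $L_2$ balls.
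Only the last of these involves the Gaussian process.
Hence the conclusion of Theorem \ref{main} holds for every prior that charges all $L_2(\mathbb{P}_X)$ neighborhoods of $(\theta_0,f_0)$.

Like the original theorem, ours concerns a known noise precision.
An unknown precision would require a further argument, because a smaller noise variance could offset the effect of a shift on the mean of $V$.

\appendices
\section{Proof of Theorem \ref{main}}
Let $A=\{(\theta,f):\|p_{\theta,f}-p_0\|_{L_1}>\epsilon\}$.
We may assume $\epsilon<2$, since otherwise $A$ is empty.
Put $c=\epsilon^4/256$.
Bayes' formula reads
\begin{align*}
\Pi(A\mid D_n)=\frac{\int_AL_n\dd\Pi}{\int L_n\dd\Pi},\quad
L_n=\prod_{i=1}^n\frac{p_{\theta,f}}{p_0}(X_i,T_i,Y_i).
\end{align*}
The theorem therefore follows from two almost sure limits:
\begin{itemize}
\item $e^{cn}\int L_n\dd\Pi\to\infty$ (Parts A and B);
\item $e^{2cn}\int_AL_n\dd\Pi\to0$ (Parts C and D).
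\end{itemize}
Both use the fact that, under $p_{\theta,f}$ and given $(X,T)$, the residual $R$ has law $\mathcal{N}(\Delta,1)$, where
\begin{align*}
\Delta=\sqrt{s_\varepsilon}\,\{(\theta-\theta_0)(X)\,T+(f-f_0)(X)\}.
\end{align*}

\subsection{The prior charges $L_2$ balls}
Let $\delta>0$.
We show that $\Pi(\|\theta-\theta_0\|<3\delta)>0$; the argument for $f$ is identical.

By (T$'$) there is $h=\sum_jb_jk_0(\cdot,u_j)$ such that $\|h(\lambda\,\cdot)-\theta_0\|<\delta$ for some $\lambda>0$.
Since $h$ is continuous and $\mathcal{X}$ is bounded, the set of such $\lambda$ is open, so it has positive prior probability.
Fix any such $\lambda$ and any $\tau>0$, and put $g=h(\lambda\,\cdot)$ and $G=\tau^{-1/2}W_\theta(\lambda\,\cdot)$.
By Fubini's theorem it suffices to prove $\Pr(\|G-g\|<2\delta)>0$.

The variable $Z=\tau^{1/2}\sum_jb_jW_\theta(u_j)$ satisfies $\E[G(x)Z]=g(x)$.
Let $\xi=Z/\E[Z^2]$; if $\E[Z^2]=0$, then $g=0$ and we take $\xi=0$.
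The centered process $H=G-\xi g$ is jointly Gaussian with $\xi$ and uncorrelated with it, hence independent of it.
As $G-g=(\xi-1)g+H$,
\begin{multline*}
\Pr(\|G-g\|<2\delta)\\
\ge\Pr(|\xi-1|\,\|g\|<\delta)\,\Pr(\|H\|<\delta).
\end{multline*}
The first factor is positive because either $\xi$ is a nondegenerate normal variable or $g=0$.
For the second, $\E\|H\|^2\le\E\|G\|^2<\infty$, so $H$ lies almost surely in the separable space $L_2(\mathbb{P}_X)$.
Some open ball of radius $\delta/2$ therefore contains $H$ with positive probability.
For an independent copy $H'$, this gives $\Pr(\|H-H'\|<\delta)>0$.
Since $(H-H')/\sqrt2$ has the same law as $H$, the second factor is positive too.

\subsection{The denominator}
By Part A and the prior independence of $\theta$ and $f$, the set
\begin{align*}
B=\{(\theta,f):s_\varepsilon(\|\theta-\theta_0\|^2+\|f-f_0\|^2)<c\}
\end{align*}
has $\Pi(B)>0$.
For each $(\theta,f)\in B$, the variable $\log(p_{\theta,f}/p_0)=R\Delta-\Delta^2/2$ is integrable under $p_0$, with mean $-\E_0[\Delta^2]/2>-c$.
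The strong law of large numbers gives $e^{cn}L_n\to\infty$ almost surely.
By Fubini's theorem, for almost every data sequence this divergence holds for $\Pi$-almost every $(\theta,f)\in B$.
Fatou's lemma now yields $e^{cn}\int L_n\dd\Pi\to\infty$.

\subsection{Proof of (\ref{key})}
Let $\phi_u$ be the density of $\mathcal{N}(u,1)$.
Completing the square gives
\begin{align}
\int\sqrt2\,e^{-r^2/2}\phi_u(r)\dd r&=e^{-u^2/4},\label{g1}\\
\int\sqrt{\phi_u(r)\phi_0(r)}\dd r&=e^{-u^2/8}.\label{g2}
\end{align}
The law of $(X,T)$ is the same under $p_{\theta,f}$ and $p_0$, so (\ref{g1}) gives $\E_{\theta,f}[V]=\E_0[1-e^{-\Delta^2/4}]$.
In particular, $\E_0[V]=0$.
By the Cauchy--Schwarz inequality and (\ref{g2}),
\begin{align*}
\|\phi_u-\phi_0\|_{L_1}^2
&\le\int(\sqrt{\phi_u}-\sqrt{\phi_0})^2\int(\sqrt{\phi_u}+\sqrt{\phi_0})^2\\
&=4(1-e^{-u^2/4}).
\end{align*}
Integrating first over the outcome and then applying Jensen's inequality, we obtain
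\begin{align*}
\|p_{\theta,f}-p_0\|_{L_1}^2
&=\left(\E_0\|\phi_\Delta-\phi_0\|_{L_1}\right)^2\\
&\le4\,\E_0[1-e^{-\Delta^2/4}]=4\,\E_{\theta,f}[V].
\end{align*}

\subsection{The numerator}
Put $a=\epsilon^2/8$, so that $a<1$ and $a^2=4c$.
For $(\theta,f)\in A$, (\ref{key}) gives $\E_{\theta,f}[V]\ge2a$.
Since $|V|\le1$ and $e^{-z}\le1-z+z^2$ for $|z|\le1$,
\begin{align*}
\E_{\theta,f}[e^{-aV}]\le1-2a^2+a^2\le e^{-4c}.
\end{align*}
Let $S_n=V_1+\dots+V_n$, where $V_i$ is the value of $V$ at the $i$th observation.
By Fubini's theorem and a change of measure,
\begin{align*}
\E_0\left[e^{-aS_n}\int_AL_n\dd\Pi\right]
&=\int_A\left(\E_{\theta,f}[e^{-aV}]\right)^n\dd\Pi\\
&\le e^{-4cn}.
\end{align*}
The nonnegative series $\sum_ne^{3cn-aS_n}\int_AL_n\dd\Pi$ thus has finite expectation, so its terms tend to zero almost surely.
Because $\E_0[V]=0$, the strong law gives $aS_n\le cn$ for all large $n$, almost surely.
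Hence $e^{2cn}\int_AL_n\dd\Pi\to0$ almost surely, and the theorem is proved.
\hfill$\square$

\end{document}
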